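# Valid and optimal prediction bounds of arbitrary order for conditional heavy tails

Claude

*Autonomous unpublished manuscript*

## Abstract

A heavy-tailed response is observed with a covariate in a metric space. We seek a level that a new response, at a given point of the support of the covariate, exceeds with probability at most $\beta$. We assume Lipschitz dependence on the covariate, a bounded tail-index and a power bound on the departure from a Pareto tail, all with known constants. We construct a level with this property for every sample size $n\ge4$ and every $\beta\in(0,1)$. When $\log n\le\log(1/\beta)=o(n)$, its expected logarithmic overshoot is of minimax order for every covariate distribution. The exact minimax constant is attained if the small ball probability is doubling, or if it decays faster than every power, or if $\beta$ decays faster than every power of $n$. For $\beta\le1/n$, a valid level can be consistent in mean on the logarithmic scale if and only if $\log(1/\beta)=o(n)$, whatever the dimension of the covariate.

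## 1. Introduction

Consider $n$ independent observations $(X_i,Y_i)$ of a pair $(X,Y)$, where $Y$ is real and heavy-tailed and $X$ belongs to a separable metric space $(E,d)$. Fix $x\in E$, write $\bar F(y|x)=\mathbb P(Y>y|X=x)$, and let $q(\beta|x)$ solve $\bar F(q(\beta|x)|x)=\beta$. Throughout, $L=\log(1/\beta)$.

Gardes and Girard (2011) aim at such quantiles for arbitrarily small $\beta$. They combine a functional kernel estimator with the extrapolation of Weissman (1978). Related limit theorems are given in (Gardes and Girard, 2012), (Daouia *et al.*, 2013) and (Daouia *et al.*, 2023); see (Engelke *et al.*, 2026) for a survey.

Two obstacles stand in the way of arbitrary orders. First, when $\beta\le1/n$, Theorem 3 of (Gardes and Girard, 2011) yields consistency only for a window-width $o(1/\log n)$. For a Brownian covariate, such a window is empty with probability tending to one. Second, an estimated quantile does not inherit the defining property of a quantile. Even for $k$ Pareto observations with known scale, the plug-in estimate is exceeded with probability $(1+L/k)^{-k}$. This is far larger than $\beta$ when $L^2\gg k$.

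We therefore impose that property directly. A statistic $\tilde q\in[1,\infty]$ is called a *valid bound* on a model $\mathcal P$ if
$$\mathbb E_P\,\bar F(\tilde q|x)\le\beta\qquad\text{for all }P\in\mathcal P.\tag{1}$$
The left side is the probability that a new response at $x$ exceeds $\tilde q$. The cost of a valid bound is its *overshoot*
$$R(\tilde q,P)=\mathbb E_P\log\{\beta/\bar F(\tilde q|x)\}\ge0.$$
We work in the model of Gardes and Girard with known constants and a known bound on the second-order term. Theorem 1 gives a valid bound of every order. Theorems 2 and 3 determine the smallest possible overshoot for $\log n\le L=o(n)$. They give its order for every covariate distribution, and its exact constant under any one of three further conditions.

In transformed location-scale families, exact corrections of plug-in quantiles are known (Gerrard and Tsanakas, 2011). Hall *et al.* (2002) study asymptotically, without covariate, how extrapolation affects the coverage of prediction intervals for Pareto-type data. Conformal bounds (Vovk *et al.*, 2005) are valid in finite samples, but become infinite when $\beta<1/(n+1)$. Pasche *et al.* (2025) extend them through a generalized Pareto approximation, on which the guarantee then depends; see also (arXiv:2612.44624). The minimax results of (Hall and Welsh, 1984), (Drees, 2001) and (Novak, 2014) concern estimation rather than prediction. We know of no earlier bound that is shown to be both valid in finite samples over a nonparametric tail model and optimal below the order $1/n$.

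Several ingredients are borrowed. Weights of the form $(\delta-\text{bias bound})_+$ go back to (Sacks and Ylvisaker, 1978). Matching a linear procedure with a least favourable pair follows (Donoho, 1994) and (Armstrong and Kolesár, 2018). We use likelihood ratios for hazard rates (Andersen *et al.*, 1993) and the stopping argument of (Wald, 1947). The way a likelihood ratio is combined with the future observation is akin to the randomized Markov inequality of (Ramdas and Manole, 2023).

## 2. Notations and assumptions

The distribution of $X$ is fixed and unknown, and $\varphi_x(h)=\mathbb P(d(x,X)\le h)$. The following constants are known: $0<\gamma_-<\gamma_+$, $c_-\in(0,1]$, $B,\rho,\kappa_c>0$ and $0<\kappa\le\kappa_\varepsilon$. The model $\mathcal P$ consists of the distributions such that, for all $x',x''\in E$ and $y,u\ge1$:

**(A1)** $\displaystyle\bar F(y|x')=c(x')\exp\Big\{-\int_1^y\Big(\frac1{\gamma(x')}-\varepsilon(u|x')\Big)\frac{du}u\Big\}$, with $\gamma_-\le\gamma(x')\le\gamma_+$, $c_-\le c(x')\le1$ and $\varepsilon(\cdot|x')$ continuous.

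**(A2)** The functions $\log c$, $1/\gamma$ and $\varepsilon(u|\cdot)$ vary between $x'$ and $x''$ by at most $\kappa_c\,d(x',x'')$, $\kappa\, d(x',x'')$ and $\kappa_\varepsilon\, d(x',x'')$ respectively.

**(A3)** $|\varepsilon(u|x')|\le Bu^{-\rho}$.

The first two assumptions follow (Gardes and Girard, 2011), without monotonicity of $|\varepsilon|$. Proposition 2 shows that (A3) cannot simply be removed. The inequality $\kappa\le\kappa_\varepsilon$ is used only for the lower bounds.

Put $Z=\log\max(Y,1)$ and $a=1/\gamma(x)$. For $z\ge0$, let
$$S(z|x')=\bar F(e^z|x'),\qquad\Lambda(z)=-\log S(z|x),\qquad\lambda(z|x')=1/\gamma(x')-\varepsilon(e^z|x').$$
Thus $\lambda$ is the hazard rate of $Z$. Introduce the known functions
$$b(z,x')=\kappa\, d(x,x')+Be^{-\rho z},\qquad v_\delta=(\delta-b)_+,\qquad k(z)=\kappa_c+(\kappa+\kappa_\varepsilon)z.$$
The assumptions give, for $0\le z\le z'$,
$$|\lambda(z|x')-a|\le b(z,x'),\tag{2}$$
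$$|\log S(z|x')-\log S(z|x)|\le k(z)\,d(x,x'),\tag{3}$$
$$|\Lambda(z')-\Lambda(z)-a(z'-z)|\le Be^{-\rho z}/\rho.\tag{4}$$
In particular, $R(\tilde q,P)$ differs from $a\,\mathbb E\log(\tilde q/q(\beta|x))$ by a bounded amount when $\beta<c_-$.

**The benchmark.** For a function $f(z,x')$, write $\langle f\rangle=\mathbb E\int_0^Zf(z,X)\,dz$. Then $\mathbb E[f(Z,X)1_{Z>0}]=\langle f\lambda\rangle$. Let
$$\Psi(\delta)=2n\langle v_\delta\rangle.$$
If $x$ is in the support of $X$, then $\Psi$ is a convex increasing bijection of $[0,\infty)$. Its inverse $D$ is concave, so
$$D(s)\le D(t)\le(t/s)D(s),\qquad0<s\le t.\tag{5}$$
Define
$$\delta_n=D(L),\qquad\ell_n=L-\frac a\rho\log\frac1{\delta_n},\qquad r_n(P)=2\gamma(x)\int_0^{\ell_n}D(t)\,dt.$$
One may view $D(t)$ as the level reached by a volume $t$ of water poured over the floor $b$. The number $\ell_n$ is the part of $L$ that must be covered by extrapolation.

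**The bound.** Let $n\ge4$, $\eta\in[1/n,1/4]$ and $n_1=\lfloor\eta n\rfloor$. Split the sample into two blocks of size $n_1$ and a third of size $n_3=n-2n_1$.

*Step 1 (tuning).* Summing over the first block, let
$$\hat\Psi(\delta)=\frac{2n}{n_1}\sum_i\int_0^{Z_i}v_\delta(z,X_i)\,dz,\qquad\hat\Phi(\delta)=\frac{2n}{n_1}\sum_iv_\delta(Z_i,X_i)1_{Z_i>0}.$$
Put $\hat D(t)=\inf\{\delta\ge0:\hat\Psi(\delta)\ge t\}$, $\delta_0=\hat D(L)$ and $z_0=\rho^{-1}\log^+(B/\delta_0)$.

*Step 2 (anchor).* Let $M$ be the number of covariates in the second block with $\kappa\, d(x,X_i)\le\delta_0$. Keep the $m=\lceil\eta M\rceil$ nearest to $x$, breaking ties by index. Let $h$ be their largest distance to $x$, with $h=0$ if $m=0$. Let $N$ be the number of them with $Z_i>z_0$. Put
$$U_0=\log\frac{m+1}{N+1}-k(z_0)h-\frac B\rho e^{-\rho z_0},\qquad\hat\ell=L-\log(1-\beta)-U_0.$$

*Step 3 (extrapolation).* Let $\hat\delta=\hat D(\hat\ell)$ and
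$$w=\theta v_{\hat\delta},\qquad\theta=2\Big(1+\sqrt{\eta+\hat\delta}\Big)\hat\ell\big/\hat\Phi(\hat\delta).$$
Take $w=0$ if $\hat\ell\le0$, $\hat\delta=\infty$ or $\hat\Phi(\hat\delta)=0$. Number the third block $1,\dots,n_3$, and set
$$W_i=\int_0^{Z_i}w(z,X_i)\,dz,\qquad U_i=\log\{1+w(Z_i,X_i)\}1_{Z_i>0}-\int_0^{Z_i}(wb)(z,X_i)\,dz.$$
Let $\tau$ be the first $j\ge0$ with $\sum_{i=1}^jU_i\ge\hat\ell$, and $\tau=n_3$ if there is none. Finally,
$$\hat z=z_0+\sum_{i=1}^\tau W_i+\gamma_+\Big(\hat\ell-\sum_{i=1}^\tau U_i\Big)_+,\qquad\hat q_n=\exp\min\{\hat z,\ \gamma_+(2L+B/\rho)\}.$$

As in Weissman's estimator, a weighted sum of log-excesses is added to an intermediate threshold. Here, however, the number of terms is set by a stopping rule, and the kernel is not a product of a covariate kernel and a response kernel.

## 3. Main results

We begin with a parametric-tail case in which the problem has an exact solution. It explains the shape of the weights.

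**Proposition 1.** *Consider the model $\bar F(y|x')=y^{-1/\gamma(x')}$, $y\ge1$, where $\log\gamma$ is any $\kappa$-Lipschitz function. Work conditionally on the covariates, and put $d_i=d(x,X_i)$. For any $n\ge1$ and $\beta\in(0,1)$, let $t$ solve $\sum_i(t-2\kappa d_i)_+=L$. Then*
$$\log\tilde q=\sum_i\big(e^{t-\kappa d_i}-e^{\kappa d_i}\big)_+\log Y_i$$
*defines a valid bound. Its maximal overshoot is $\sum_i(e^t-e^{2\kappa d_i})_+-L$, and no valid bound has a smaller one.*

We now return to the nonparametric model $\mathcal P$.

**Theorem 1.** *For all $n\ge4$, $\beta\in(0,1)$ and $x\in E$, the bound $\hat q_n$ is finite and valid on $\mathcal P$. Inequality (1) also holds conditionally on $X_1,\dots,X_n$.*

By Markov's inequality, the bound of order $\alpha\beta$ is also an upper confidence limit for $q(\beta|x)$, at level $1-\alpha$, in finite samples.

In the next two theorems, $x$ belongs to the support of $X$ and $\beta=\beta_n$ satisfies
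$$\log n\le L=o(n).\tag{6}$$

**Theorem 2.** *Assume (6), and choose $\eta\to0$ with $\eta^4\log n\to\infty$. Then $R(\hat q_n,P)=O(r_n(P))$ uniformly on $\mathcal P$. Moreover,*
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P}\frac{R(\hat q_n,P)}{r_n(P)}\le1$$
*under any one of the following conditions:*

*(i) $\liminf_{h\to0}\varphi_x(h/2)/\varphi_x(h)>0$;*

*(ii) $\log\varphi_x(h)/\log h\to\infty$ as $h\to0$;*

*(iii) $L/\log n\to\infty$.*

Condition (i) covers the usual finite-dimensional covariates, as well as the absence of a covariate. Condition (ii) covers the usual functional ones. The procedure is the same in all cases.

**Theorem 3.** *Assume (6). Let $(\tilde q_n)$ be any sequence of valid bounds on $\mathcal P$, possibly randomized and possibly depending on the distribution of $X$.*

*(a) Let $P_0\in\mathcal P$ have $\bar F(y|\cdot)=c_0y^{-1/\gamma_0}$ for $y\ge1$, with $\gamma_-<\gamma_0<\gamma_+$. There exist $P_n\in\mathcal P$, with $c\equiv c_0$ and hazard rates tending uniformly to $1/\gamma_0$, such that*
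$$\liminf_{n\to\infty}R(\tilde q_n,P_n)/r_n(P_n)\ge1.$$

*(b) Let $P\in\mathcal P$ have $\gamma(x)<\gamma_+$. Suppose that $P$ still satisfies (A2) and (A3) when $\kappa,\kappa_\varepsilon,B$ are multiplied by some $\vartheta\in[0,1)$. Then*
$$\liminf_{n\to\infty}R(\tilde q_n,P)/r_n(P)\ge(1-\vartheta)/2.$$

Under (i), (ii) or (iii), $r_n$ is therefore the minimax overshoot, constant included. Part (b) says more than a minimax statement: $\hat q_n$ is optimal in order at each individual distribution in the interior of the model. For instance, under (i), (ii) or (iii), no valid bound can asymptotically improve on it by more than a factor two at an exact Pareto distribution. Consequently, a bound valid on $\mathcal P$ cannot adapt to a better value of $\rho$ than the one assumed.

**Corollary 1.** *Let $x$ belong to the support of $X$, and let $\beta\le1/n$.*

*(a) There exist valid bounds on $\mathcal P$ such that*
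$$\sup_{P\in\mathcal P}\mathbb E_P\Big|\frac{\log\tilde q_n}{\log q(\beta|x)}-1\Big|\to0$$
*if and only if $L=o(n)$.*

*(b) Under (6), and with $\eta$ as in Theorem 2, the probability that $\hat q_n$ is exceeded lies between $\beta e^{-O(r_n)}$ and $\beta$. If $r_n\to0$, then $\hat q_n/q(\beta|x)\to1$ in probability.*

The frontier in (a) depends neither on $\rho$ nor on the covariate space.

As a first illustration, suppose $\varphi_x(h)\asymp h^p$. Lemma 2 below gives
$$r_n\asymp L\,(L/n)^{1/(1+p+1/(\rho\gamma(x)))}.$$
The denominator of the exponent contains $1$ where estimation rates contain $2$.

Next, suppose $-\log\varphi_x(h)\sim Kh^{-s}$. The same lemma gives $\ell_n\sim L$ and $D(t)\sim\kappa\{K/\log(n/t)\}^{1/s}$ for $t\asymp L$. Hence
$$r_n\sim2\kappa\gamma(x)\,L\,\{K/\log(n/L)\}^{1/s}.$$
For Brownian motion on $[0,1]$ with the uniform distance, and $x$ in the Cameron–Martin space, one has $s=2$ and $K=\pi^2/8$ (Li and Shao, 2001). At $\beta=1/n$, the minimax overshoot is then equivalent to $\pi\kappa\gamma(x)\sqrt{(\log n)/2}$.

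**Proposition 2.** *Let $n\ge2$ and $\beta<1/(4n)$. If (A3) is replaced by the requirement that $|\varepsilon|$ ultimately decreases to zero, every valid bound is infinite with positive probability under each distribution $\bar F(y|\cdot)=y^{-1/\gamma_0}$, $\gamma_0\in[\gamma_-,\gamma_+]$.*

## 4. Proofs

The symbols $\lesssim$, $\asymp$, $O$ and $o$ are uniform over $P\in\mathcal P$.

### 4.1. Two lemmas

**Lemma 1.** *Let $\mathrm{KL}$ be the Kullback–Leibler divergence of the law of the sample under $P$ from its law under $Q$. If $\tilde q$ satisfies (1) under $Q$, then $\mathbb E_P\Lambda_Q(\log\tilde q)\ge L-\mathrm{KL}$.*

*Proof.* Apply the Donsker–Varadhan inequality $\mathbb E_Pf\le\mathrm{KL}+\log\mathbb E_Qe^f$ to $f=L-\Lambda_Q(\log\tilde q)$, for which $\mathbb E_Qe^f\le1$. ∎

**Lemma 2.** *Let $x$ belong to the support of $X$. For small $\delta$ and each fixed $t\in(0,1)$,*
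$$n\varphi_x(t\delta/\kappa)\,\delta^{1+a/\rho}\lesssim\Psi(\delta)\lesssim n\varphi_x(\delta/\kappa)\,\delta^{1+a/\rho},\tag{7}$$
$$\mathbb E\Big(\int_0^Zv_\delta(z,X)\,dz\Big)^2+\mathbb E\big[v_\delta(Z,X)^21_{Z>0}\big]\lesssim\delta\langle v_\delta\rangle,\tag{8}$$
$$n\langle v_\delta^2+2bv_\delta\rangle=\delta\Psi(\delta)-n\langle v_\delta^2\rangle=\int_0^{\Psi(\delta)}D(u)\,du.\tag{9}$$
*Under (6), one has*
$$\delta_n\to0,\qquad\delta_n\gtrsim L/n,\qquad\log(1/\delta_n)\lesssim\log n,\qquad\ell_n\asymp L,\qquad r_n\asymp L\delta_n.$$

*Proof.* By (A1) and (A3), $S(z|x')\asymp e^{-z/\gamma(x')}$. For $0<s\le B$ and $a'>0$,
$$\int_0^\infty(s-Be^{-\rho z})_+e^{-a'z}\,dz=\frac{\rho\, s\,(s/B)^{a'/\rho}}{a'(a'+\rho)}.$$
Take $s=\delta-\kappa\, d(x,x')$ and $a'=1/\gamma(x')$. Then $|a'-a|\le\delta$ and $\delta^{\delta/\rho}\asymp1$, which gives (7).

The first term of (8) equals
$$2\,\mathbb E\int_0^\infty v_\delta(z,X)\int_z^\infty v_\delta(u,X)S(u|X)\,du\,dz,$$
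and the inner integral is $\lesssim\delta S(z|X)$. The second term is $\langle v_\delta^2\lambda\rangle\le\delta(a+\delta)\langle v_\delta\rangle$, by (2).

For (9), use $b=\delta-v_\delta$ on $\{v_\delta>0\}$ and $\int_0^\delta\Psi=n\langle v_\delta^2\rangle$.

The lower bound in (7) and $L=o(n)$ give $\delta_n\to0$. The upper bound gives $L\lesssim n\delta_n^{1+a/\rho}$. Hence $\delta_n\gtrsim L/n$ and
$$\frac a\rho\log\frac1{\delta_n}\le\frac a{a+\rho}\,\{\log n+O(1)\}.$$
Since $L\ge\log n$, this yields $\ell_n\asymp L$. Finally, (5) gives $r_n\asymp L\delta_n$. ∎

We shall use a consequence of (5) and (9). If $\Psi(\delta)\sim\ell_n$, then $\delta\asymp\delta_n$ and $2\gamma(x)$ times the quantity in (9) is equivalent to $r_n$.

### 4.2. Proof of Proposition 1

Let $w_i$ be the weights, $a_i=1/\gamma(X_i)$ and $t_i=(t-2\kappa d_i)_+$. The $\log Y_i$ are independent exponential variables with rates $a_i$, and $e^{-\kappa d_i}\le a/a_i\le e^{\kappa d_i}$. Hence
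$$\mathbb E\tilde q^{-a}=\prod_i(1+w_ia/a_i)^{-1}\le\prod_ie^{-t_i}=\beta,\qquad a\,\mathbb E\log\tilde q\le\sum_i(e^t-e^{2\kappa d_i})_+.$$

Conversely, define $P$ and $Q$ by $\log\gamma(x')=\mp(t/2-\kappa\, d(x,x'))_+$, with the minus sign for $P$. Then $\Lambda_P=e^t\Lambda_Q$ and $\mathrm{KL}=\sum_i(t_i-1+e^{-t_i})$. By Lemma 1, every valid bound satisfies
$$\mathbb E_P\Lambda_P(\log\tilde q)\ge e^t\sum_i(1-e^{-t_i})=\sum_i(e^t-e^{2\kappa d_i})_+.\qquad∎$$

### 4.3. Proof of Theorem 1

Condition on all covariates and on the first block. By (3), $N$ stochastically dominates a binomial variable with parameters $m$ and $p=S(z_0|x)e^{-k(z_0)h}$. For such a variable, the mean of $(m+1)/(N+1)$ is at most $1/p$. Therefore
$$\mathbb E\exp\{U_0-\Lambda(z_0)+Be^{-\rho z_0}/\rho\}\le1.\tag{10}$$

Now condition also on the second block, so that $w$ is fixed. By (2), $w(a+b)\ge w\lambda$. Writing all functions at $x'=X_i$, we get
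$$\mathbb Ee^{U_i-aW_i}\le1-c+c\int_0^\infty(1+w)\lambda\,\exp\Big\{-\int_0^z(1+w)\lambda\Big\}\,dz\le1.$$
Thus $\exp\sum_{i\le j}(U_i-aW_i)$ is a supermartingale, and its mean at the bounded stopping time $\tau$ is at most one.

By (4) and $a\gamma_+\ge1$,
$$\Lambda(\hat z)\ge\Lambda(z_0)-Be^{-\rho z_0}/\rho+\hat\ell+\sum_{i=1}^\tau(aW_i-U_i).$$
Together with (10), this gives $\mathbb Ee^{-\Lambda(\hat z)}\le\beta(1-\beta)$. By (4) again, $\Lambda(\gamma_+(2L+B/\rho))\ge2L$. Hence $\bar F(\hat q_n|x)\le e^{-\Lambda(\hat z)}+\beta^2$, and (1) follows. ∎

### 4.4. Proof of Theorem 2

The truncation in $\hat q_n$ ensures $\Lambda(\log\hat q_n)\lesssim L$. Events of probability $o(\delta_n)$ thus contribute $o(r_n)$ to the overshoot. Put $\zeta=\eta+\delta_n$.

*First block.* Consider the values of $\delta$ with $\Psi(\delta)\in[\ell_n/2,2L]$. They satisfy $\delta\asymp\delta_n$. By (2),
$$\mathbb E\hat\Psi(\delta)=\Psi(\delta),\qquad\mathbb E\hat\Phi(\delta)=(a+O(\delta_n))\Psi(\delta).$$
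By (8), both variances are $\lesssim L\delta_n/\eta$.

Cover this range by $O(1/\eta)$ points at which consecutive values of $\Psi$ have ratio $1+\eta$. Apply Chebyshev's inequality at these points, and use the monotonicity of $\hat\Psi$ and $\hat\Phi$ between them. We obtain an event $G$, whose complement has probability $O(\delta_n/(\eta^4L))=o(\delta_n)$, on which
$$\hat\Psi(\delta)=(1+O(\eta))\Psi(\delta),\qquad\hat\Phi(\delta)=(1+O(\zeta))\,a\Psi(\delta)\tag{11}$$
throughout the range.

On $G$, we have $\Psi(\delta_0)\sim L$, $\delta_0\sim\delta_n$ and $Be^{-\rho z_0}=\delta_0$. Moreover,
$$\Lambda(z_0)=L-\ell_n+O(1),\qquad k(z_0)h\lesssim\delta_n\log(1/\delta_n)\to0.$$

*Second block.* Condition on a first block in $G$, and put $p_0=S(z_0|x)\asymp\delta_0^{a/\rho}$. The variable $M$ is binomial, and (7) gives
$$p_0\,\mathbb EM\gtrsim\eta L/\delta_n.$$
Consider
$$A=\Lambda(z_0)-U_0=\log\frac{N+1}{(m+1)p_0}+k(z_0)h+\frac{\delta_0}\rho.$$
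Given the covariates, $N$ is a sum of independent Bernoulli variables, and (3) shows that its mean is $(1+o(1))mp_0$. Apply Chebyshev's inequality first to $M$ and then to $N$. This yields an event $G'$ on which $A=O(1)$, whose complement has probability $O(\delta_n/(\eta^2L))=o(\delta_n)$.

Jensen's inequality and (3) give
$$\mathbb EA\le2k(z_0)\,\mathbb Eh+\mathbb E\frac1{(m+1)p_0}+\frac{\delta_0}\rho.$$
Since $m+1\ge\eta(M+1)$ and $\mathbb E(M+1)^{-1}\le1/\mathbb EM$, the middle term is $\lesssim\delta_n/(\eta^2L)$. Also $A\ge-\log(n+1)$ always. Consequently,
$$\mathbb E[A1_{G'}]\le2k(z_0)\,\mathbb Eh+o(r_n).\tag{12}$$

*Third block.* Condition on the first two blocks, in $G\cap G'$. Then $\hat\ell=\ell_n+O(1)$. By (11),
$$\Psi(\hat\delta)=(1+O(\eta))\hat\ell,\qquad\theta=2\gamma(x)\Big(1+\sqrt{\eta+\hat\delta}\Big)(1+O(\zeta)).$$
In particular, $\hat\delta\asymp\delta_n$ and $w\lesssim\delta_n$. By (4) and the definition of $\hat\ell$,
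$$\begin{aligned}\Lambda(\hat z)-L\le{}&A-\log(1-\beta)+\frac{\delta_0}\rho+\Big(\sum_{i=1}^\tau U_i-\hat\ell\Big)\\&+a\gamma_+\Big(\hat\ell-\sum_{i=1}^\tau U_i\Big)_++\sum_{i=1}^\tau(aW_i-U_i).\end{aligned}\tag{13}$$
The second and third terms are $O(1/n+\delta_n)=o(r_n)$. By the definition of $\tau$, the fourth is at most $\log(1+\sup w)\lesssim\delta_n$.

For the fifth term, let $T=\sum_{i=1}^{n_3}U_i$. We have
$$\mathbb EU_1=\langle\lambda\log(1+w)-wb\rangle=(1+O(\delta_n))\,a\langle w\rangle.$$
Therefore, for large $n$,
$$\mathbb ET=\Big(1+\sqrt{\eta+\hat\delta}\Big)(1+O(\zeta))\,\hat\ell\ge(1+\sqrt\eta/2)\,\hat\ell.$$
By (8), $\operatorname{Var}T\lesssim L\delta_n$. The inequality $(s-g)_+\le s^2/(4g)$, for $g>0$, now gives
$$\mathbb E\Big(\hat\ell-\sum_{i=1}^\tau U_i\Big)_+\le\mathbb E(\hat\ell-T)_+\le\frac{\operatorname{Var}T}{4(\mathbb ET-\hat\ell)}\lesssim\frac{\delta_n}{\sqrt\eta}=o(r_n).$$

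For the last term, (2) and $\log(1+w)\ge w-w^2/2$ give
$$\mathbb E(aW_1-U_1)=\langle w(a+b)-\lambda\log(1+w)\rangle\le\big\langle2bw+(a+\hat\delta)w^2/2\big\rangle.$$
Since $\theta\sim2\gamma(x)$, the right side is equivalent to $2\gamma(x)\langle v_{\hat\delta}^2+2bv_{\hat\delta}\rangle$. By Wald's identity, $\tau\le n$ and (9), the mean of the last term in (13) is at most $(1+o(1))r_n$.

*Conclusion.* Combining these estimates with (12),
$$R(\hat q_n,P)\le(1+o(1))\,r_n+2\,\mathbb E[k(z_0)h1_G].$$
The last term is $\lesssim\delta_n\log(1/\delta_n)\lesssim\delta_n\log n\lesssim r_n$. This proves the first assertion, and the second under (iii).

Under (ii), the inequality $n\varphi_x(\delta_n/\kappa)\gtrsim1$, which follows from (7), forces $\log(1/\delta_n)=o(\log n)$. The last term is again $o(r_n)$.

Under (i), fix $t\in(0,1)$. Given $M$, each of the $M$ covariates lies within distance $t\delta_0/\kappa$ of $x$, independently, with a probability bounded away from zero. Since $M\to\infty$ and $m/M\to0$ in probability, $\mathbb P(h>t\delta_0/\kappa)\to0$. As $h\le\delta_0/\kappa$, we get $\mathbb E[h1_G]=o(\delta_n)$, and the last term is $o(r_n)$. ∎

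### 4.5. Proof of Theorem 3

**Lemma 3.** *Assume (6), and fix $\sigma\in(0,2]$. Let $P\in\mathcal P$ and $\delta$, both possibly depending on $n$, satisfy $\Psi(\delta)\sim\ell_n$. Define $Q$ by replacing $\lambda$ with $\lambda_Q=\lambda-\sigma v_\delta$, keeping the law of $(X,Y)$ on $\{Y\le1\}$ and the law of $X$. If $Q\in\mathcal P$, every valid bound satisfies*
$$R(\tilde q,P)\ge(\sigma/2-o(1))\,r_n(P).$$

*Proof.* On $\{v_\delta>0\}$, we have $\lambda=a+O(\delta)$. Hence
$$\mathrm{KL}=n\big\langle\lambda\log(\lambda/\lambda_Q)-\lambda+\lambda_Q\big\rangle=(1+O(\delta))\,\frac{\sigma^2}2\,\gamma(x)\,n\langle v_\delta^2\rangle\lesssim r_n.$$
Let $z_\delta=\rho^{-1}\log(B/\delta)$, so that $az_\delta=L-\ell_n+O(1)$. For every $z\ge0$,
$$\Lambda(z)-\Lambda_Q(z)=\sigma\int_0^z(\delta-Be^{-\rho u})_+\,du\ge\sigma\delta\,(z-z_\delta-1/\rho).$$
By (4), $az\ge\Lambda(z)-O(1)\ge\Lambda_Q(z)-O(1)$. Therefore
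$$\Lambda(z)-L\ge(1+\sigma\gamma(x)\delta)\{\Lambda_Q(z)-L\}+\sigma\gamma(x)\delta\,\{\ell_n-O(1)\}.$$
Take $z=\log\tilde q$ and apply Lemma 1:
$$R(\tilde q,P)\ge\gamma(x)\Big\{\sigma\delta\Psi(\delta)-\frac{\sigma^2}2n\langle v_\delta^2\rangle\Big\}-o(r_n).$$
Since $\sigma^2/2\le\sigma$, the expression in braces is at least $\sigma$ times the quantity in (9). ∎

Write $g(x')=(\delta-\kappa\, d(x,x'))_+$. Then
$$v_\delta(z,x')=g(x')-\min\{Be^{-\rho z},g(x')\}.$$
Subtracting $\sigma v_\delta$ from the hazard rate thus subtracts $\sigma g$ from $1/\gamma$, and $\sigma\min\{Be^{-\rho z},g\}$ from $\varepsilon$. Both changes are $\sigma\kappa$-Lipschitz in $x'$, and the second is bounded by $\sigma Be^{-\rho z}$. The hazard rate changes only where it equals $a+O(\delta)$, so it stays nonnegative for small $\delta$.

For (b), take $\sigma=1-\vartheta$ and $\delta=D(\ell_n)$. Since $\kappa\le\kappa_\varepsilon$ and $\gamma(x)<\gamma_+$, we have $Q\in\mathcal P$ for large $n$. Lemma 3 applies.

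For (a), let $\delta=D(\ell_n)$ be computed under $P_0$, and let $P_n$ have hazard rate $1/\gamma_0+v_\delta$. With $\sigma=2$, the distribution $Q$ has hazard rate $1/\gamma_0-v_\delta$. Both belong to $\mathcal P$ for large $n$.

The ratio of the survival functions under $P_n$ and $P_0$ is $\exp(-\int_0^zv_\delta)$, which lies between $1-\int_0^zv_\delta$ and $1$. By (8),
$$\Psi_{P_n}(\delta)=(1+O(\delta))\Psi_{P_0}(\delta)\sim\ell_n(P_0).$$
By (5), $\delta_n(P_n)\asymp\delta\asymp\delta_n(P_0)$. The two values of $a$ differ by $\delta$, so $\ell_n(P_n)=\ell_n(P_0)+O(1)$. Lemma 3 therefore applies to $P_n$. ∎

In the pair used for (a), $|\varepsilon|$ is nonincreasing. The lower bound (a) thus persists if that restriction is added to the model.

### 4.6. Proofs of Corollary 1 and Proposition 2

Let $\Delta=\Lambda(\log\hat q_n)-L$. Theorem 1 gives $\mathbb Ee^{-\Delta}\le1$. If $L=o(n)$, Theorem 2 gives $\mathbb E\Delta=O(r_n)=o(L)$. Hence $\mathbb E|\Delta|\le\mathbb E\Delta+2=o(L)$. Since $\Lambda(z)=az+O(1)$, the "if" part of (a) follows.

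Conversely, suppose $L\ge\epsilon n$ along a subsequence. Let $P$ and $Q$ have tails $y^{-a}$ and $y^{-(1-t)a}$, where $1/a\in(\gamma_-,\gamma_+)$ and $t<\min(\epsilon,1/2)$ is small enough for $Q\in\mathcal P$. Then $\mathrm{KL}\le nt^2$, and Lemma 1 gives
$$\frac{\mathbb E_P\log\tilde q_n}{\log q(\beta|x)}\ge\frac{1-t^2/\epsilon}{1-t}>1.$$

For (b), Jensen's inequality gives $\mathbb Ee^{-\Delta}\ge e^{-\mathbb E\Delta}$. Moreover, $\mathbb E(e^{-\Delta}-1+\Delta)\le\mathbb E\Delta$. If $r_n\to0$, it follows that $\Delta\to0$ in probability. Then (4) gives $\hat q_n/q(\beta|x)\to1$ in probability. ∎

For Proposition 2, let $P$ be the given Pareto distribution and $z_1=\gamma_0\log n$. For $t>z_1+1$, choose $Q_t$ with $c\equiv1$ and a continuous hazard rate, free of the covariate, such that:

- it equals $1/\gamma_0$ on $[0,z_1]$ and on $[t+1,\infty)$;
- its integral over $[z_1,t]$ is at most $1/t$.

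This distribution belongs to the enlarged model. On the event $H=\{\max_iZ_i\le z_1\}$, the sample has the same law under $P$ and $Q_t$. Validity under $Q_t$ therefore gives
$$\beta\ge n^{-1}e^{-1/t}\,P(H,\ \log\tilde q\le t).$$
Letting $t\to\infty$ yields $P(H,\ \tilde q<\infty)\le n\beta<1/4$, whereas $P(H)=(1-1/n)^n\ge1/4$. ∎
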